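# How Much Information Is Enough? An Inertia Test for Zero-Sum Local Nash Equilibria between Open-Loop and Feedback Information Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibria of a dynamic game depend on what the agents observe. We study this dependence for deterministic two-agent zero-sum games with $K$ stages and $C^2$ dynamics and costs, with no convexity assumptions. The agents have perfect recall and use continuous strategies. We prove the following. (i) If the observation maps are $C^2$ and satisfy a constant-rank condition, a trajectory is generated by a local Nash equilibrium with quadratic growth if and only if it is stationary and the Hessian of the cost satisfies $2K$ inertia inequalities. Weak forms of these inequalities hold at every local equilibrium. (ii) Every local open-loop Nash equilibrium (OLNE) satisfying second-order sufficiency conditions is the trajectory of a local feedback Nash equilibrium (FBNE). The converse, asserted by Gupta, Allen, Fridovich-Keil and Topcu, is false. (iii) At any local equilibrium, the number of negative eigenvalues of an agent's open-loop Hessian is at most the number of scalar measurements its opponent makes, and this bound is sharp. (iv) The inertia test extends to polyhedral control constraints under strict complementarity. The open-loop first-order conditions remain necessary under arbitrary convex control constraints.

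## I. Introduction

An agent in a dynamic game can respond only to the deviations that it detects. Under open-loop information it detects none, and under feedback information it detects every deviation that moves the state. Partial, sampled and delayed measurements lie between these cases. When the dynamics are nonlinear and the cost is nonconvex-nonconcave, a solver typically returns one stationary trajectory. It then remains to decide under which information structures that trajectory is a local equilibrium.

Gupta, Allen, Fridovich-Keil and Topcu [1] studied the two extreme structures in zero-sum games. Their main theorem [1, Theorem 1] states that local OLNE and local FBNE satisfy each other's first-order conditions. It also asserts that a local FBNE satisfies the open-loop second-order necessary conditions, and that it is a local OLNE whenever the feedback sufficiency conditions hold. (Statement numbers refer to the arXiv version of March 2025.)

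This leaves the relation between the equilibria unsettled. Agreement of first-order conditions does not produce an equilibrium, and both second-order assertions fail in Example 1 below.

**Contributions.** We address the following question: *given a trajectory and the sensors of the two agents, when is the trajectory generated by a local Nash equilibrium?* We assume $C^2$ dynamics and costs, perfect recall and continuous strategies. We call an equilibrium *nondegenerate* if a deviating agent loses at least quadratically in the size of its deviation.

1. For $C^2$ sensors satisfying a constant-rank condition, we give a necessary and sufficient test for nondegenerate equilibrium trajectories (Theorem 1). A weak form of the test is necessary without nondegeneracy. For almost every cost in an explicit family of perturbations, the two forms agree.
2. We prove that a nondegenerate equilibrium under any information structure, including open-loop, has the trajectory of a local FBNE with $C^1$ policies (Theorem 2). For a nondegenerate OLNE, this replaces the first-order conclusion of [1] by the existence of an equilibrium.
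3. We bound how far an equilibrium can be from satisfying the open-loop second-order conditions. An agent's open-loop Morse index is at most the number of scalar measurements made by its opponent, for arbitrary continuous sensors. We also determine its largest possible value at a local FBNE (Theorem 2).
4. We show that the open-loop first-order conditions are necessary under arbitrary convex control constraints, without the strict complementarity assumed in [1, Theorem 2]. For polyhedral constraints we give a sufficient inertia test, which is exact under strict complementarity and constant rank (Theorem 3).

## II. Related Existing Results

In linear-quadratic (LQ) zero-sum games, it is classical that the conditions for a saddle point depend on the information structure [2], [3]. In particular, a unique OLNE yields a unique FBNE, but not conversely [2, Proposition 6.2], as [1] also recalls. The phenomenon in Example 1 is therefore old; we use the example because it attains our bounds. The $H^\infty$ literature treats sampled, delayed and imperfect measurements by Riccati equations [4] and by inertia conditions [5]. Those conditions concern linear systems with an attenuation cost, and the restriction on information applies to the controller. Maity [6] determines how often a pursuer must sense in an LQ pursuit-evasion game.

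For nonlinear games, Laine et al. [7] develop optimality conditions for local FBNE. Di and Lamperski [8] construct approximate feedback equilibria around an OLNE. Kunisch and Schröder [9] prove local existence of both open-loop and feedback saddle points in continuous time, for a quadratic tracking cost with a sufficiently large penalty on the maximizer. Zhang and Tsiotras [10] verify open-loop equilibria through the inertia of each agent's KKT matrix. Janani et al. [11] derive Riccati-like equations for convex LQ games with interleaved information. To our knowledge, no necessary and sufficient test is available for nonconvex-nonconcave nonlinear games in which both agents have general sensors.

Several of our tools are established. The linear algebra in the sufficiency proof is a version of Arveson's distance formula [12], which we prove by the graph-subspace method of Ball and Helton [13]; see also [14]. The construction of feedback policies is dynamic programming combined with the implicit function theorem. Morse index bounds at linking critical points appear in [15], [16]. Antipodal arguments for continuous measurements appear in [17], and generic nondegeneracy of static zero-sum equilibria in [18]. The main new step is the necessity proof. It obtains second-order information from strategies that need not have any derivative.

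## III. Preliminaries

Let $[K]=\{1,\dots,K\}$, and let $-i$ denote the opponent of agent $i\in\{1,2\}$. From a fixed $x_1\in\mathbb R^n$, the state evolves by $x_{t+1}=f_t(x_t,u_t)$, where $u_t=(u^1_t,u^2_t)$ and $u^i_t\in\mathbb R^{m_i}$. Eliminating the states gives the cost
$$J(u)=\sum_{t=1}^K\ell_t(x_t,u_t)+\ell_{K+1}(x_{K+1}).$$
Agent $i$ minimizes $J^i$, where $J^1=J$ and $J^2=-J$. We write $J^i(u^i,u^{-i})$ with the agent's own controls first. All $f_t$ and $\ell_t$ are $C^2$.

Let $U^i=\mathbb R^{Km_i}$ and $U=U^1\oplus U^2$. The sequences in $U^i$ that vanish at stages $1,\dots,t$ form the subspace $U^i_{>t}$. We put $U^i_{\ge t}=U^i_{>t-1}$ and $U_{>t}=U^1_{>t}\oplus U^2_{>t}$. A map between sequence spaces is *strictly causal* if block $t$ of its value depends only on blocks $1,\dots,t-1$ of its argument.

We fix a candidate $\bar u\in U$ with states $\bar x_t$, and set
$$H=\nabla^2J(\bar u),\qquad H^1=H,\qquad H^2=-H,\qquad H[d]=d^\top Hd .$$
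In the proofs we translate so that $\bar u=0$ and $J(0)=0$.

For a subspace $S$, the numbers of positive, zero and negative eigenvalues of the restricted form $H|S$ are denoted by $\nu_+(H|S)$, $\nu_0(H|S)$ and $\nu_-(H|S)$. Neither $\nu_-$ nor $\nu_-+\nu_0$ increases when $S$ shrinks. We use two standard theorems.

- *Inertia additivity* [19]. If a symmetric matrix has a nonsingular principal block, its inertia is the sum of the inertias of that block and of its Schur complement.
- *Borsuk–Ulam* [20]. A continuous map from a sphere centered at the origin of $\mathbb R^{q+1}$ into $\mathbb R^q$ takes the same value at some pair of antipodal points.

### A. Open-Loop Zero-Sum Games

The candidate $\bar u$ is a *local OLNE* if $\bar u^i$ locally minimizes $J^i(\cdot,\bar u^{-i})$ for $i=1,2$. After the multipliers are eliminated, the open-loop first-order conditions of [1] read $\nabla J(\bar u)=0$. The second-order necessary conditions read $H^i|U^i\succeq0$, and the sufficiency conditions read $H^i|U^i\succ0$. We call
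$$\mu^i=\nu_-(H^i|U^i)$$
the *open-loop Morse index* of agent $i$.

### B. Feedback Zero-Sum Games

Let $\pi_t=(\pi^1_t,\pi^2_t)$ be continuous policies, defined near $\bar x_t$, with $\pi_t(\bar x_t)=\bar u_t$. Set $V_{K+1}=\ell_{K+1}$ and
$$Z_t(x,u_t)=\ell_t(x,u_t)+V_{t+1}(f_t(x,u_t)),\qquad V_t(x)=Z_t(x,\pi_t(x)).$$
The policies form a *local FBNE* with trajectory $\bar u$ if
$$Z_t(x,\pi^1_t(x),u^2_t)\le V_t(x)\le Z_t(x,u^1_t,\pi^2_t(x))\tag{1}$$
for each $t\in[K]$ and all $(x,u_t)$ near $(\bar x_t,\bar u_t)$. With $\Delta_t=Z_t-V_t$, telescoping gives, for $u$ near $\bar u$,
$$J(u)-J(\bar u)=\sum_{t=1}^K\Delta_t(x_t,u_t).\tag{2}$$

### C. Zero-Sum Games with General Information

An *information structure* consists of continuous maps $h^i_t:U\to\mathbb R^{r^i_t}$, with $r^i_t\ge0$, such that $h^i_t$ depends only on $u_{1:t-1}$. Agent $i$ observes $y^i_t=h^i_t(u)$ before acting at stage $t$. This covers every continuous function of $x_{1:t}$ and $u_{1:t-1}$.

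A *strategy* is a list of continuous maps $u^i_t=\gamma^i_t(y^i_{1:t})$, defined near $h^i_{1:t}(\bar u)$. Thus the agents remember their observations, and hence their own past controls.

Suppose a pair of strategies generates $\bar u$. Running $\gamma^i$ against a control sequence $u^{-i}$ near $\bar u^{-i}$ produces a *response* $R^i(u^{-i})\in U^i$. The map $R^i$ is continuous and strictly causal, and $R^i(\bar u^{-i})=\bar u^i$.

The pair is a *local Nash equilibrium* with trajectory $\bar u$ if, for some $c\ge0$,
$$J^i\big(u^i,R^{-i}(u^i)\big)\ge J^i(\bar u)+c\|u^i-\bar u^i\|^2\quad\text{for all }u^i\text{ near }\bar u^i,\ i=1,2.\tag{3}$$
It is *nondegenerate* if one can take $c>0$. Since the game is deterministic, every deviation to another strategy amounts to a deviation to a control sequence.

The structure is *regular at $\bar u$* if its maps are $C^2$ and, for all $i$ and $t$, the Jacobian of $u^i\mapsto h^{-i}_{1:t}(u^i,\bar u^{-i})$ has constant rank near $\bar u^i$. This holds, for instance, if the observations are affine in the controls. For $C^2$ observations we define
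$$N^i_t=\ker D_{u^i}h^{-i}_{1:t}(\bar u),\qquad S^i_t=N^i_t\oplus U^{-i}_{>t}.\tag{4}$$
The space $N^i_t$ consists of the deviations of agent $i$ that its opponent cannot detect, to first order, through stage $t$. The space $U^{-i}_{>t}$ consists of the controls that the opponent has left after that stage. We have
$$U^i=N^i_1\supseteq N^i_2\supseteq\dots\supseteq N^i_K,\qquad N^i_t\supseteq U^i_{\ge t}.$$

**Remark 1.** With no observations, (3) defines a local OLNE, and nondegeneracy is equivalent to the open-loop sufficiency conditions. By (1) and (2), a local FBNE satisfies (3) with $y^i_t=x_t$. We call the FBNE nondegenerate if it does so with $c>0$. For $C^2$ policies this is second-order sufficiency for each agent's problem against the opposing policy, the condition used in [1].

The *full* structure $y^i_t=u_{1:t-1}$ is regular and has $N^i_t=U^i_{\ge t}$. Every strategy can be implemented under the full structure with the same response map. Hence every local equilibrium is also one for the full structure, with the same $c$.

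## IV. Main Results

The test compares, at each stage, the number of directions in $S^i_t$ that favor agent $i$ with the number of controls its opponent has left. Its weak and strict forms are
$$\nu_-(H^i|S^i_t)\le(K-t)\,m_{-i},\qquad t\in[K],\ i=1,2,\tag{W}$$
$$(\nu_-+\nu_0)(H^i|S^i_t)\le(K-t)\,m_{-i},\qquad t\in[K],\ i=1,2.\tag{S}$$

**Theorem 1.** *Fix a game as in Section III and an information structure with $C^2$ observation maps.*

1. *If the structure is regular at $\bar u$ and $\bar u$ is the trajectory of a local Nash equilibrium, then $\nabla J(\bar u)=0$ and (W) holds.*
2. *If the structure is regular at $\bar u$, then $\bar u$ is the trajectory of a nondegenerate local Nash equilibrium if and only if $\nabla J(\bar u)=0$ and (S) holds. The strategies can then be chosen affine in the observations.*
3. *Add $\lambda_t^\top u_t+\frac\epsilon2\|u_t\|^2$ to each stage cost. For almost every $(\lambda,\epsilon)\in U\times\mathbb R$, conditions (W) and (S) are equivalent at every stationary point of the resulting game. In that game, stationarity and (S) characterize all local equilibrium trajectories at which the structure is regular.*

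*Proof.* We argue for deviations of agent 1. The other case follows by exchanging the agents and replacing $J$ by $-J$. In Steps 1 and 2 we assume (3) with some $c\ge0$.

**Step 1: two plays with a prescribed difference.** For small $d=(a,b)\in U^1\oplus U^2$ and small $v\in U^2$, let
$$\Phi_d(v)=R^2\big(R^1(v)+a\big)-b .$$
This map is jointly continuous and strictly causal in $v$, and $\Phi_0(0)=0$. By strict causality, the iterates $\Phi_d^k(0)$ and $\Phi_d^{k+1}(0)$ agree in their first $k$ blocks. Therefore $v(d):=\Phi_d^K(0)$ is a fixed point of $\Phi_d$. It is continuous in $d$, and $v(0)=0$.

Put $p(d)=\big(R^1(v(d)),v(d)\big)$. Agent 1 follows its strategy in the play $p(d)$. By the fixed-point equation, agent 2 follows its strategy in the play $p(d)+d$. Hence (3) gives
$$J(p(d))\le0,\qquad J(p(d)+d)\ge c\,\|p^1(d)+a\|^2,\tag{5}$$
where $p^1$ is the $U^1$ component of $p$. Since $p(d)\to0$ as $d\to0$,
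$$0\le J(p(d)+d)-J(p(d))=\nabla J(0)^\top d+o(\|d\|).$$
Thus $\nabla J(0)=0$.

**Step 2: an antipodal argument.** Fix $t$ and let $q=(K-t)m_2$. We claim that every subspace $E\subseteq S^1_t$ of dimension $q+1$ contains a unit vector $d=(a,b)$ with
$$H[d]\ge2c\|a\|^2.\tag{6}$$

By regularity and the constant rank theorem, the set
$$\mathcal M=\{a\in U^1:\ h^2_{1:t}(a,0)=h^2_{1:t}(0,0)\}$$
is a $C^2$ manifold near $0$, with tangent space $N^1_t$. Here the arguments of $h^2_{1:t}$ are ordered as $(u^1,u^2)$. Choose a local $C^2$ parametrization $\chi:N^1_t\to\mathcal M$ with $\chi(a)=a+O(\|a\|^2)$.

Against a small element of $\mathcal M$, agent 2 sees its nominal observations and plays zero through stage $t$, by induction on the stage. That is,
$$R^2(\chi(a))\in U^2_{>t}.\tag{7}$$

For small $d=(a,b)\in E$, write $d_\pm=(\chi(\pm a),\pm b)$. If $v\in U^2_{>t}$, then $R^1(v)\in U^1_{>t}$. Strict causality, (7) and $b\in U^2_{>t}$ then give $\Phi_{d_\pm}(v)\in U^2_{>t}$. Consequently $v(d_\pm)\in U^2_{>t}$.

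The map $d\mapsto v(d_+)$ therefore sends the sphere of small radius $\rho$ in $E$ continuously into a space of dimension $q$. By the Borsuk–Ulam theorem, some $d$ on this sphere has $v(d_+)=v(d_-)$. Then $p(d_+)=p(d_-)=:p$. Applying (5) to $d_+$ and $d_-$ gives
$$\begin{aligned}J(p+d_+)+J(p+d_-)-2J(p)&\ge c\|p^1+\chi(a)\|^2+c\|p^1+\chi(-a)\|^2\\&\ge\tfrac c2\|\chi(a)-\chi(-a)\|^2=2c\|a\|^2+o(\rho^2).\end{aligned}$$

As $\rho\to0$ we have $p\to0$. By Taylor expansion at $p$ and continuity of $\nabla^2J$, the left side equals
$$\nabla J(p)^\top(d_++d_-)+H[d]+o(\rho^2).$$
The first term is $o(\rho^2)$, because $\nabla J(p)\to0$ and $d_++d_-=O(\rho^2)$. No estimate of $\|p\|/\rho$ is needed. Dividing by $\rho^2$ and taking a convergent subsequence of $d/\rho$ proves (6).

In particular, $H$ is not negative definite on any $(q+1)$-dimensional subspace of $S^1_t$. This proves the first part of the theorem.

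**Step 3: Schur complements.** Consider the statement
$$H|U_{>t}\text{ has }(K-t)m_1\text{ positive and }(K-t)m_2\text{ negative eigenvalues.}\tag{B$_t$}$$
It is trivial for $t=K$. If it holds, then $H|U_{>t}$ is nonsingular. Let $M_t$ be its Schur complement in $H|U_{>t-1}$, with diagonal blocks $M_t^{11}$ and $M_t^{22}$. We claim that (B$_t$), together with (S) at stage $t$ for both agents, implies
$$M^{11}_t\succ0,\qquad M_t^{22}\prec0,\qquad\text{and }(\mathrm B_{t-1}).\tag{8}$$

The subspace $U^1_{\ge t}\oplus U^2_{>t}$ lies in $S^1_t$, so $H$ has at most $(K-t)m_2$ nonpositive eigenvalues on it. By inertia additivity, their number is $(K-t)m_2+(\nu_-+\nu_0)(M^{11}_t)$. Hence $M_t^{11}\succ0$, and symmetrically $M^{22}_t\prec0$. So $M_t$ has $m_1$ positive and $m_2$ negative eigenvalues, and inertia additivity gives (B$_{t-1}$).

**Step 4: necessity of (S).** Assume (3) with $c>0$. By Step 3 and backward induction, it suffices to derive (S) at stage $t$ from (B$_t$). Since (W) holds, we need only show that $H|S^1_t$ is nonsingular.

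Suppose $e\ne0$ lies in its kernel. The form is nonsingular on $U_{>t}\subseteq S^1_t$, so $e\notin U_{>t}$. The $U^2$ component of $e$ lies in $U^2_{>t}$, so its $U^1$ component $e^1$ is nonzero.

By (B$_t$), there is a $q$-dimensional subspace $E_0\subseteq U_{>t}$ on which $H$ is negative definite. Apply (6) to $E_0\oplus\mathbb Re$. We obtain a unit vector $d=(a,b)=d_0+\theta e$, with $d_0\in E_0$, such that
$$H[d_0]=H[d]\ge2c\|a\|^2 .$$
This forces $d_0=0$ and then $a=\theta e^1=0$. Hence $d=0$, a contradiction.

**Step 5: sufficiency of (S).** Assume $\nabla J(0)=0$ and (S). Put $k_t=\dim N^1_t$. Condition (S) says that $\nu_+(H|S^1_t)\ge k_t$, and we have $S^1_K\subseteq\dots\subseteq S^1_1$.

A positive definite subspace of a space $S$ can be enlarged to one of any dimension up to $\nu_+(H|S)$, by adjoining vectors from its $H$-orthogonal complement. Working from $t=K$ down to $t=1$, we obtain a basis $e_1,\dots,e_{k_1}$ of a positive definite subspace such that
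$$e_1,\dots,e_{k_t}\in S^1_t\quad\text{for every }t.\tag{9}$$

Choose a basis $a_1,\dots,a_{k_1}$ of $U^1$ whose first $k_t$ members span $N^1_t$ for each $t$. Replace $e_j$ by $e_j+\eta(a_j,0)$. This preserves (9), and for small $\eta$ it preserves positive definiteness. The determinant of the $U^1$ components is a nonzero polynomial in $\eta$. We may therefore assume that these components form a basis of $U^1$.

The span of the $e_j$ is now the graph of a linear map $G:U^1\to U^2$. By (9), the $U^1$ components of $e_1,\dots,e_{k_t}$ span $N^1_t$. Thus
$$H[(a,Ga)]>0\ \text{ for }a\ne0,\qquad GN^1_t\subseteq U^2_{>t}\ \text{ for }t\in[K].\tag{10}$$

Block row $G_t$ vanishes on $N^1_t$, so $G_t=\Gamma_tD_{u^1}h^2_{1:t}(0)$ for some matrix $\Gamma_t$. Let agent 2 play
$$u^2_t=\Gamma_t\big(y^2_{1:t}-h^2_{1:t}(0)-D_{u^2}h^2_{1:t}(0)\,u^2\big).\tag{11}$$
The last term involves only $u^2_{1:t-1}$. Hence (11) recursively defines a strategy that is affine in the observations. Its response is $C^2$ with $R^2(0)=0$, and differentiating (11) gives $DR^2(0)=G$. Therefore
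$$J(a,R^2(a))=\tfrac12H[(a,Ga)]+o(\|a\|^2).$$
By (10), this gives (3) for agent 1 with some $c>0$. The symmetric construction supplies the strategy of agent 1. This proves the second part.

**Step 6: almost every cost.** Define $S^i_t(u)$ by (4) at an arbitrary point $u$. Let $\mathcal B$ be the set of pairs $(u,\epsilon)$ for which $\nabla^2J(u)+\epsilon I$ is singular on some $S^i_t(u)$. The set $\mathcal B$ is Borel, since each kernel in (4) varies continuously on each set where the rank is fixed. For fixed $u$, only finitely many $\epsilon$ occur. By Fubini's theorem, $\mathcal B$ has measure zero.

Its image under the $C^1$ map $(u,\epsilon)\mapsto(-\nabla J(u)-\epsilon u,\epsilon)$ of $U\times\mathbb R$ into itself also has measure zero. For $(\lambda,\epsilon)$ outside this image, all the numbers $\nu_0$ in (S) vanish at every stationary point of the perturbed game. This proves the third part. ∎

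We now apply Theorem 1 to the two structures compared in [1].

**Theorem 2.** *Fix a game as in Section III.*

1. *The candidate $\bar u$ is the trajectory of a nondegenerate local FBNE if and only if $\nabla J(\bar u)=0$ and*
$$(\nu_-+\nu_0)\big(H^i\,\big|\,U^i_{\ge t}\oplus U^{-i}_{>t}\big)\le(K-t)\,m_{-i},\qquad t\in[K],\ i=1,2.\tag{12}$$
*The policies are then $C^1$ and unique near the states $\bar x_t$.*
2. *The trajectory of a nondegenerate local Nash equilibrium under any information structure is the trajectory of a nondegenerate local FBNE. In particular, this applies to every local OLNE satisfying the second-order sufficiency conditions.*
3. *At any local Nash equilibrium, under any information structure,*
$$\mu^i\le\sum_{t=2}^Kr^{-i}_t.\tag{13}$$
*At any local FBNE,*
$$\mu^i\le(K-1)\min\{n,m_1,m_2\}.\tag{14}$$
*Both bounds are sharp. For all $K,n,m_1,m_2$ and either choice of $i$, some LQ game has a nondegenerate FBNE attaining (14).*

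*Proof.* For the first part, necessity follows from Remark 1 and Theorem 1, because (12) is (S) for the full structure.

Conversely, assume $\nabla J(0)=0$ and (12). By Step 3, (8) holds for every $t$. Suppose that for each $s>t$ we have constructed a $C^1$ policy $\pi_s$ and a $C^2$ value function $V_s$, with $\pi_s(\bar x_s)=0$ and $\nabla_{u_s}Z_s(x,\pi_s(x))=0$. The chain rule gives $\nabla V_s(x)=\nabla_xZ_s(x,\pi_s(x))$. So the whole gradient of $\Delta_s$ vanishes on the graph of $\pi_s$.

For controls that vanish before stage $t$,
$$J(u)=\text{const}+Z_t(\bar x_t,u_t)+\sum_{s>t}\Delta_s(x_s,u_s).$$
Let $\sigma(z)$ be the later controls generated by the policies when $u_t=z$. The map $\sigma$ is $C^1$, $\sigma(0)=0$, and
$$\nabla_{u_{t:K}}J(0,z,\sigma(z))=\big(\nabla_{u_t}Z_t(\bar x_t,z),\,0\big).$$
Setting $z=0$ gives $\nabla_{u_t}Z_t(\bar x_t,0)=0$. Differentiating at $z=0$ and eliminating $D\sigma(0)$ gives $\nabla^2_{u_t}Z_t(\bar x_t,0)=M_t$.

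Since $M_t$ is nonsingular, the implicit function theorem yields a locally unique $C^1$ solution $\pi_t(x)$ of $\nabla_{u_t}Z_t=0$. By (8), $Z_t$ is strongly convex in $u^1_t$ and strongly concave in $u^2_t$ on a product neighborhood of $(\bar x_t,0)$. Hence (1) holds. Moreover, $\nabla V_t(x)=\nabla_xZ_t(x,\pi_t(x))$ is $C^1$, so $V_t$ is $C^2$ and the induction continues. Any local FBNE with trajectory $\bar u$ solves the same stationarity equations, by backward induction, and so has the same policies near $\bar x_t$.

To check nondegeneracy, let agent 1 play a small $u^1$ against $\pi^2$, and put $w_t=u^1_t-\pi^1_t(x_t)$. By (2) and strong convexity, $J\ge\kappa\|w\|^2$ for some $\kappa>0$. The dynamics and policies are locally Lipschitz, so forward induction gives $\|u^1\|\le C\|w\|$. This is (3) with $c>0$. Agent 2 is symmetric.

The second part follows from Remark 1, Theorem 1 for the full structure, and the first part.

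For the third part, let $r=\sum_{t=2}^Kr^2_t$. Suppose $H$ is negative definite on a subspace $E\subseteq U^1$ of dimension $r+1$. Step 1 used neither smoothness nor regularity of the observations. For $a\in E$ of small norm $\rho$, set $d=(a,0)$ and
$$Y(a)=h^2_{2:K}\big(p(d)+d\big)\in\mathbb R^r .$$
In the play $p(d)+d$, agent 2 follows its strategy and its control sequence is $v(d)$. Its first observation is constant, so $Y(a)$ determines $v(d)$, and hence $p(d)$.

By the Borsuk–Ulam theorem, $Y(a)=Y(-a)$ for some such $a$. Then $p(d)=p(-d)=:p$, and (5) gives
$$0\le J(p+d)+J(p-d)-2J(p)=H[d]+o(\rho^2).$$
This is impossible for small $\rho$, which proves (13).

At a local FBNE the agents observe $x_t$, so (13) gives $\mu^i\le(K-1)n$. Condition (W) holds for the full structure. At $t=1$ it gives $\mu^i\le(K-1)m_{-i}$. At $t=K$ it gives $H^i|U^i_{\ge K}\succeq0$, whence $\mu^i\le(K-1)m_i$. This proves (14). Sharpness is shown in Example 1. ∎

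**Example 1 (an FBNE in a game with no local OLNE).** Let $n=m_1=m_2=m$ and
$$x_1=0,\qquad x_{t+1}=u^1_t,\qquad \ell_t=\|u^1_t\|^2-\|u^2_t-2x_t\|^2,\qquad\ell_{K+1}=0 .$$
The policies $\pi^1_t=0$ and $\pi^2_t(x)=2x$ give $V_t=0$ and satisfy (1) globally. Their trajectory is $\bar u=0$, and
$$J(u^1,R^2(u^1))=\|u^1\|^2,\qquad J(R^1(u^2),u^2)=-\|u^2\|^2 .$$
The same identities hold in every subgame along this trajectory. So the FBNE is nondegenerate and satisfies the feedback sufficiency conditions at every stage. However,
$$J(u^1,0)=\|u^1_K\|^2-3\sum_{t<K}\|u^1_t\|^2 .$$
Thus $\mu^1=(K-1)m$, with equality in (13) and (14). For $K\ge2$ the game has no local OLNE at all, since its Hessian is constant.

For general dimensions, take $m=\min\{n,m_1,m_2\}$. Keep the surplus states at zero, and add to $\ell_t$ the squares of the surplus controls, with sign $+$ for agent 1 and $-$ for agent 2. Exchanging the roles gives the example for $i=2$.

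**Remark 2.** Example 1 contradicts part 3 of [1, Theorem 1] and the second-order assertion in its part 1. The proof in [1] removes the linearized policy constraint from the critical cone because its multiplier is zero. That constraint is an equality, so it remains in the cone whatever its multiplier.

The example also shows that regularity cannot be dropped from Theorem 1. Take $m=1$ and $K=2$, and let agent 2 observe only $y=(x_2)^3$. The continuous strategy $u^2_2=2y^{1/3}$ sustains the same nondegenerate equilibrium. Yet $N^1_2=U^1$, so (W) fails.

**Remark 3.** For two-stage games, the Morse index is exactly the number of measurements needed. Let $\bar u$ be the trajectory of a nondegenerate local FBNE with $K=2$, and suppose both forms $H^i|U^i$ are nonsingular. By (12), $H^i$ is positive definite on $U^i_{\ge2}$. Enlarge this space to a maximal positive definite subspace of $U^i$. The result has codimension $\mu^i$, so it is the common kernel of $\mu^i$ linear functions of $u^i_1$. If agent $-i$ observes these functions, for $i=1,2$, then (S) holds. By (13), fewer continuous scalar measurements do not suffice.

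The next example shows that nondegeneracy in the second part of Theorem 2 cannot be weakened to strictness.

**Example 2 (a strict local OLNE in a game with no local FBNE).** Take $K=2$, scalar variables, $x_2=u^1_1$, $\ell_1=(u^1_1)^2-(u^2_1)^2$ and $\ell_3=0$. Writing $(x,a,b)=(x_2,u^1_2,u^2_2)$, let
$$\ell_2=a^4-b^4+x^2(b^2+2ab-a^2).$$
Then $J(u^1,0)=x^2(1-a^2)+a^4$ and $J(0,u^2)=-(u^2_1)^2-b^4$. So $0$ is a strict local OLNE.

Fix $x\ne0$ and put $s=a^2+b^2$. At a stationary point of $\ell_2(x,\cdot,\cdot)$,
$$\begin{aligned}0&=a\,\partial_a\ell_2-b\,\partial_b\ell_2=4(a^4+b^4)-2x^2s\ge2s(s-x^2),\\0&=b\,\partial_a\ell_2+a\,\partial_b\ell_2=4ab(a^2-b^2)+2x^2s\ge s(2x^2-s).\end{aligned}$$
If $s>0$, these give $2x^2\le s\le x^2$, which is impossible. At $a=b=0$ we have $\partial_a^2\ell_2=-2x^2<0$. The last stage therefore has no local saddle point for any $x\neq0$, and no local FBNE exists.

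## V. A Broader Class: Games with Constrained Controls

We now require $u^i\in C^i$, where $C^i\subseteq U^i$ is closed and convex and contains $\bar u^i$. The set may couple different stages. It can therefore express rate limits and fuel budgets, as well as the control bounds of [1].

Strategies must be feasible, meaning that $R^i(u^{-i})\in C^i$ for all $u^{-i}\in C^{-i}$ near $\bar u^{-i}$. Inequality (3) is required only for $u^i\in C^i$. If $C^i=\prod_tC^i_t$, a local FBNE is defined by (1) with policies and deviations in $C^i_t$. By (2), it is again a local Nash equilibrium. The open-loop first-order conditions are
$$(g^i)^\top(z-\bar u^i)\ge0\quad\text{for all }z\in C^i,\ i=1,2,\qquad g^i:=\nabla_{u^i}J^i(\bar u).\tag{15}$$

Suppose the $C^i$ are polyhedra and (15) holds. Let $T^i$ be the tangent cone of $C^i$ at $\bar u^i$, and define
$$L^i=T^i\cap(-T^i),\qquad L^i_{>t}=L^i\cap U^i_{>t},\qquad A^i=\operatorname{span}\{a\in T^i:(g^i)^\top a=0\}.$$
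Then $L^i\subseteq A^i$. *Strict complementarity* means that $A^i=L^i$ for both agents. For control bounds with distinct endpoints, this says that every active bound has a nonzero multiplier. The constrained test is
$$(\nu_-+\nu_0)\big(H^i\,\big|\,(N^i_t\cap A^i)\oplus L^{-i}_{>t}\big)\le\dim L^{-i}_{>t},\qquad t\in[K],\ i=1,2.\tag{16}$$

**Theorem 3.** *Fix a game as in Section III with closed convex control constraints.*

1. *The trajectory of any local Nash equilibrium, under any information structure, satisfies (15).*
2. *Let the constraints be polyhedral and the observations $C^2$. If (15) and (16) hold, then $\bar u$ is the trajectory of a nondegenerate local Nash equilibrium in affine strategies.*
3. *Let the constraints be polyhedral and the observations $C^2$. Assume strict complementarity, and assume that the structure is regular at $\bar u$ when each $u^i$ is restricted to $\bar u^i+L^i$. If $\bar u$ is the trajectory of a local Nash equilibrium, then (16) holds with $\nu_0$ omitted. If the equilibrium is nondegenerate, then (16) holds.*
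4. *Let $C^i=\prod_tC^i_t$ with each $C^i_t$ polyhedral. Under strict complementarity, the trajectory of a nondegenerate local Nash equilibrium for any information structure is the trajectory of a local FBNE.*

*Proof.* For the first part, fix $z\in C^1$ and a small $s>0$. The map
$$v\mapsto R^2\big((1-s)R^1(v)+sz\big)$$
is strictly causal. By convexity, it sends small points of $C^2$ into $C^2$. As in Step 1, $K$ iterations from $0$ give a fixed point $v_s\in C^2$, and $v_s\to0$ as $s\to0$. With $a_s=R^1(v_s)$, (3) gives
$$J(a_s,v_s)\le0\le J\big(a_s+s(z-a_s),v_s\big).$$
Subtracting, dividing by $s$ and letting $s\to0$ yields $(g^1)^\top z\ge0$. Agent 2 is symmetric.

The remaining parts use the following fact. Given a subspace $L$ and an increasing chain of subspaces $F_j$ ending with the whole space, some projection onto $L$ maps each $F_j$ into itself. Indeed, choose increasing complements of $L\cap F_j$ in $F_j$, and project along the last one.

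Let $\Pi^i$ be such a projection onto $L^i$ for the chain formed by the spaces $U^i_{>t}$. It is block lower triangular. Note also that $C^i$ coincides with $T^i$ near $0$, and that $g^i$ vanishes on $L^i$.

For the second part, carry out the linear construction of Step 5 in $A^1\oplus L^2$. It gives a linear map $G_0:A^1\to L^2$ with positive definite graph and with $G_0(N^1_t\cap A^1)\subseteq L^2_{>t}$. Let $Q$ be a projection onto $A^1$ preserving each $N^1_t$, and put $G=G_0Q$. Then $GN^1_t\subseteq U^2_{>t}$, so the matrices $\Gamma_t$ can be defined as before.

Let $\omega_t$ be the right side of (11), and let agent 2 play $u^2=\Pi^2\omega$. This is an affine strategy, because $u^2_t$ depends only on $\omega_{1:t}$. Its response lies in $L^2$, so it is feasible near $0$. Its derivative at $0$ is $\Pi^2G=G$. Therefore
$$J(a,R^2(a))=(g^1)^\top a+\tfrac12H[(a,Ga)]+o(\|a\|^2).$$

Suppose (3) fails for agent 1 for every $c>0$. Then there are nonzero $a_k\in T^1$ with $a_k\to0$ and $J(a_k,R^2(a_k))<\|a_k\|^2/k$. We may assume that $a_k/\|a_k\|\to a\in T^1$. Dividing by $\|a_k\|$ and using (15) gives $(g^1)^\top a=0$, so $a\in A^1$. Dividing by $\|a_k\|^2$ and using $(g^1)^\top a_k\ge0$ gives $H[(a,G_0a)]\le0$. This contradicts the choice of $G_0$. The other agent is treated symmetrically.

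For the third part, strict complementarity gives $(g^i)^\top e>0$ for every nonzero $e$ in the closed cone $T^i\cap\ker\Pi^i$. By compactness, $\nabla_{u^i}J^i(u)^\top e\ge0$ on this cone for all $u$ near $0$. If $a\in T^i$, then $a-\Pi^ia$ lies in the cone. The mean value theorem gives
$$J^i(\Pi^ia,w)\le J^i(a,w)\quad\text{for all small }a\in T^i,\ w\in U^{-i}.\tag{17}$$

Replace each $R^i$ by $\Pi^iR^i$, restricted to $L^{-i}$. By (17), this does not raise the responding agent's cost, so it does not lower the deviating agent's cost. Thus (3) continues to hold on $L^1\oplus L^2$. The new maps are continuous and strictly causal, vanish at $0$, and satisfy (7) with $\mathcal M$ taken inside $L^1$, and likewise for the other agent.

These are the only properties of the responses used in Steps 1–4. Those steps therefore apply with $L^i$ and $L^i_{>t}$ in place of $U^i$ and $U^i_{>t}$, and with $\dim L^i_{>t}$ in place of $(K-t)m_i$. In Step 3, the stage-$t$ controls are replaced by any complement of $L^i_{>t}$ in $L^i_{>t-1}$. Since $A^i=L^i$, this proves the third part.

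For the fourth part, we have $L^i=\prod_tL^i_t$. Regard the equilibrium as one for the full structure. The third part then gives the analogue of (12) for the unconstrained game with control spaces $L^i_t$, and $0$ is stationary in that game. The construction in Theorem 2 does not require equal control dimensions at different stages. It yields $C^1$ policies with values in $L^i_t$ and $C^2$ value functions, such that (1) holds for deviations in $L^i_t$.

The functions $Z_t$ are defined for all small controls, and (2) holds for them. Since $\nabla_x\Delta_s(\bar x_s,0)=0$ for every $s$, differentiating (2) gives $\nabla_{u_t}Z_t(\bar x_t,0)=\nabla_{u_t}J(0)$. The proof of (17) therefore applies to $Z_t$, uniformly for $x$ near $\bar x_t$. With $\Pi$ a projection onto $L^1_t$, every small $a\in C^1_t$ satisfies
$$Z_t(x,a,\pi^2_t(x))\ge Z_t(x,\Pi a,\pi^2_t(x))\ge V_t(x).$$
The inequality for agent 2 is symmetric, so (1) holds for all small feasible deviations. ∎

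## VI. Conclusion

In deterministic zero-sum games with $C^2$ data, perfect recall and continuous strategies, all information structures share the same first-order conditions. They differ at second order. For regular sensors, stationarity and $2K$ inertia inequalities decide whether a trajectory is generated by a nondegenerate local equilibrium. Every such trajectory belongs to a local FBNE. A local FBNE, on the other hand, can have open-loop Morse index as large as $(K-1)\min\{n,m_1,m_2\}$, and each unit of that index requires at least one scalar measurement by the opponent.

The test does not decide borderline trajectories that satisfy (W) but not (S), although these are absent for almost every cost in the family of Theorem 1. We also leave open an exact test without strict complementarity, and the case of constraints shared by the two agents.
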